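# The Dimension of Unobserved Heterogeneity and Policy Relevant Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows how the dimension of the unobserved heterogeneity in treatment selection can be read from the data, and what it is worth for policy evaluation. We study random coefficient and multiple hurdle models with continuous instruments, unknown indices, and an unknown latent distribution. Let $r$ be the rank of the derivative of the outcome–treatment distribution with respect to the instruments. Outside a borderline case, the smallest dimension that generates the data locally is $r$ if some direction of instrument change satisfies the Balke–Pearl inequalities, and $r+1$ otherwise. The lower bound requires no regularity of the latent objects. The upper bound is constructive, is the same for both models, and has a global version for weak instruments. When the rank equals the true dimension, we also obtain sharp bounds on the marginal effect of a new policy for every assumed dimension. They are empty below the true dimension, given by a linear program at it, and uninformative above it.

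**Keywords:** Multidimensional unobserved heterogeneity, instrumental variables, testable implications, observational equivalence, partial identification

## 1 Introduction

Instrumental variables are informative about a policy that has never been tried only through a model of treatment selection. With one-dimensional unobserved heterogeneity, this model is well understood. It is equivalent to the monotonicity condition of Imbens and Angrist (1994), as Vytlacil (2002) shows. Its testable implications are index sufficiency and a set of density inequalities, and it identifies policy relevant treatment effects (PRTEs) by local instrumental variables (Heckman and Vytlacil, 2005).

One dimension is often too few, especially with several instruments. Ura and Zhang (2024) therefore extend the bounds of Mogstad, Santos, and Torgovitsky (2018) to a heterogeneity vector of known dimension $K$. For the usual target parameters, their baseline bounds do not depend on $K$. They use random coefficient and double hurdle models when further assumptions point identify the selection rule. Three questions remain when the rule is unknown. What does $K$-dimensional heterogeneity imply for the data? Can $K$ be learned? Does it help to evaluate a policy?

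This paper answers these questions in terms of two observable objects. One is the rank $r$ of the derivative of the distribution of outcome and treatment with respect to the instruments. The other is the set of *monotone directions*. These are the changes in the instruments that add mass to every outcome among the treated and remove mass from every outcome among the untreated.

First, a $K$-dimensional model implies $r\le K$, and it implies that a monotone direction exists wherever $r=K$ (Theorem 1). For smooth models this is the chain rule. We prove it for arbitrary measurable indices and arbitrary latent distributions, so that a rejection cannot be attributed to a failure of smoothness. The proof relates the problem to counting the subsets of a given size that a hyperplane can cut from a finite set.

Second, these conditions are locally sufficient, up to a borderline case. The smallest dimension that generates the data is
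$$
K^\star=r+1\{\text{there is no monotone direction}\}
$$
in both the random coefficient model and the hurdle model (Theorem 3). The two models therefore have the same local empirical content, although they describe different behavior. The underlying construction covers a whole cube of instrument values when the instruments are weak enough (Theorem 2).

Third, the dimension decides what can be learned about a new policy. When the instruments move all the dimensions, the sharp bounds on the marginal PRTE are the extreme values of the local instrumental variable estimand over the monotone directions. Allowing one more dimension removes all information (Theorem 4). This result uses the data on the entire support and does not require weak instruments. Theorem 5 extends the bounds to non-marginal policies.

The results have limits. We do not characterize the smallest dimension globally for strong instruments, and Proposition 1 shows that the formula fails there. The non-marginal bounds are proved sharp only in the weak-instrument limit. We do not study inference.

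Section 1.1 reviews related work, and Section 2 sets up the model. Section 3 contains the identification results, Section 4 illustrates them, and Section 5 concludes. Proofs are in the appendix.

### 1.1 Related Literature

For $K=1$, the density inequalities are due to Balke and Pearl (1997) and Heckman and Vytlacil (2005), and Kitagawa (2015) establishes their sharpness. Our construction adapts the usual way of assembling a population from compliers, always-takers, and never-takers. The marginal PRTE is from Carneiro, Heckman, and Vytlacil (2010).

The closest work on multidimensional selection is Lee and Salanié (2018). They fix the number of thresholds and identify marginal treatment effects when the thresholds are known or identified, for example by exclusion restrictions. Kamat, Norris, and Pecenco (2023) and Tian (2025) develop this framework further. Gautier and Hoderlein (2011) study random coefficient selection, and Mogstad, Torgovitsky, and Walters (2021) impose monotonicity instrument by instrument. We leave the indices, their number, and the monotone directions unknown. To our knowledge, the empirical content of these models has not been characterized in that case.

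Another literature leaves selection unrestricted. Kolesár, Montiel Olea, and Roth (2026) compute sharp bounds on counterfactual policies without monotonicity. They and Bai et al. (2024) give conditions under which monotonicity does not tighten bounds. Theorem 4 describes the models that lie between monotonicity and unrestricted selection.

Counting latent dimensions by a rank, with a local converse, has a precedent in collective household models (Browning and Chiappori, 1998; Chiappori and Ekeland, 2006). Our proofs borrow the Fourier representation of Barron (1993), the sampling argument of Dudley (1978), and the method of Bárány, Füredi, and Lovász (1990) and Alon et al. (1992) for counting halving hyperplanes.

## 2 Model Setup and Target Parameters

The treatment is $D\in\{0,1\}$, the potential outcomes $Y_0,Y_1$ lie in a bounded interval $[y^L,y^U]$, and $Y=DY_1+(1-D)Y_0$. The instrument vector $Z$ has a positive density on a bounded open set $\mathcal Z\subset\mathbb R^\ell$. We condition on covariates throughout.

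**Assumption 1.** There are a random vector $V\in\mathbb R^K$, with $K\ge1$, and a measurable map $Q:\mathcal Z\to\mathbb R^K$ such that $(Y_0,Y_1,V)$ is independent of $Z$ and
$$
D=1\{V\in A(Q(Z))\}.
$$

Without a restriction on the sets $A(q)$, the dimension has no content, because $\mathbb R^K$ and $\mathbb R$ are Borel isomorphic. We use the two families discussed by Ura and Zhang (2024), now with unknown indices. Write $q=(q_1,q_{-1})$, and let $e_1$ be the first unit vector.

**Condition 1 (Random Coefficient Model).** $A(q)=\{v:v_1+q_{-1}'v_{-1}\le q_1\}$.

**Condition 2 (Multiple Hurdle Model).** $A(q)=\{v:v_k\le q_k\text{ for }k=1,\dots,K\}$.

Both reduce to the threshold-crossing model when $K=1$. Within either family, a *$K$-dimensional structure* consists of $Q$ and the law $\Pi$ of $(Y_0,Y_1,V)$. It *generates the data* on a set if it implies the observed law of $(Y,D)$ given $Z=z$ for almost every $z$ in that set. Appending the constant $-1$ to $V$ and $0$ to $Q$ shows that the models are nested in $K$.

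### 2.1 Rank and Monotone Directions

Call a measurable function of $(y,x)$ *smooth* if it is infinitely differentiable in $x$, and if it and each of its $x$-derivatives are bounded on compact sets of $x$, uniformly in $y$.

**Assumption 2.** For $d=0,1$, there is a probability measure $\gamma_d$ whose support contains $y^L$ and $y^U$ such that
$$
\mathbb P(Y\in dy,D=d\mid Z=z)=f_d(y\mid z)\,\gamma_d(dy),
$$
where $f_d$ is smooth and $\inf_y f_d(y\mid z)>0$ for every $z$.

This assumption concerns observables only, and it allows discrete or continuous outcomes. Statements about $y$ hold up to $\gamma_d$-null sets. Let $f=(f_0,f_1)$ and $p(z)=\mathbb P(D=1\mid Z=z)$, and let $\partial_a$ be the derivative in the direction $a$. The *rank* at $z$ is
$$
r(z)=\dim\{\partial_af(\cdot\mid z):a\in\mathbb R^\ell\}.
$$
It is locally constant on an open dense subset of $\mathcal Z$. A vector $a$ is a *monotone direction* at $z$ if $\partial_ap(z)>0$ and
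$$
\partial_af_1(\cdot\mid z)\ge0\ge\partial_af_0(\cdot\mid z).\tag{1}
$$
It is *strict* if both derivatives in (1) are bounded away from zero.

### 2.2 Target Parameters

We consider a policy that raises $Q_1$ and leaves the other indices fixed. Under Condition 1, this is a subsidy that everyone values equally. Under Condition 2, it relaxes one hurdle. The researcher does not know which change in $Z$, if any, reproduces the policy.

If raising $Q_1(z)$ by $b$ increases take-up by $\Delta>0$, define
$$
\mathrm{PRTE}(z,\Delta)=\mathbb E\big[Y_1-Y_0\mid V\in A(Q(z)+be_1)\setminus A(Q(z))\big].
$$
The marginal effect $\mathrm{MPRTE}(z)$ is the limit as $b\downarrow0$.

A structure is *regular* if $Q$ is continuously differentiable and the law of $(Y,D)$ at index $q$ is continuously differentiable in $q$, in total variation, on an open set containing $Q(\mathcal Z)$. In a regular structure, $\mathrm{MPRTE}(z)$ is the $q_1$-derivative of the mean outcome divided by that of take-up. Whenever we refer to this parameter, we require the latter derivative to be positive. Regularity is used only in Sections 3.3 and 3.4.

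## 3 Identification Analysis

Assumption 2 is maintained, and every result holds under either Condition 1 or Condition 2.

### 3.1 Testable Implications

**Theorem 1.** *Suppose a $K$-dimensional structure generates the data near $z_0$. Then $r(z_0)\le K$. If $r(z_0)=K$, there is a monotone direction at $z_0$. The same is true if $A(Q(z))$ is replaced by an arbitrary closed halfspace of $\mathbb R^K$ for each $z$.*

If the rank is $K$, the instruments should be able to move the indices in every direction, including the direction $e_1$ that no one defies. This intuition is a proof only for regular structures. Smooth data do not make $Q$ continuous or give $V$ a density, and Theorem 1 assumes neither. Its last sentence shows that the normalization in Condition 1 plays no role.

Suppose the true dimension is $K_0$. Suppose also that, at some $z$, either $r(z)=K_0$, or $r(z)=K_0-1$ and there is no monotone direction. Theorem 1 then identifies $K_0$ as the smallest dimension compatible with the data.

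### 3.2 Sharpness

The next result is the converse. It is stated for a response $h$ on a cube with coordinates $\xi=(t,s)\in[0,1]\times[0,1]^{K-1}$.

**Theorem 2.** *Let $h_0(y,\xi)$ and $h_1(y,\xi)$ be smooth on $[0,1]^K$ and satisfy*
$$
\int h_0\,d\gamma_0+\int h_1\,d\gamma_1=0,\qquad \partial_th_1\ge c,\qquad\partial_th_0\le-c
$$
*for some $c>0$. Let $\bar f_0,\bar f_1\ge c$ be bounded, with $\int\bar f_0\,d\gamma_0+\int\bar f_1\,d\gamma_1=1$. There exist $\lambda_0,\delta>0$ and a smooth map*
$$
\Theta(t,s)=(\theta(t,s),\,s/\delta),\qquad\partial_t\theta>0,\tag{2}
$$
*with the following property. For each $\lambda\in(0,\lambda_0]$, some law $\Pi$ implies the densities $\bar f_d+\lambda h_d(\cdot,\xi)$ at the index $\Theta(\xi)$, for all $\xi\in[0,1]^K$. Moreover, $\lambda_0$ and $\Theta$ depend only on $K$, $c$, and the bounds on $h$ and its derivatives.*

Multiplying a response by $\lambda$ amounts to adding always-takers and never-takers. It changes no rank, monotone direction, or Wald ratio. Thus, with $K$ instruments of which one satisfies (1) strictly, any remaining testable implication must depend on the strength of the instruments. The same is true of any test that distinguishes Condition 1 from Condition 2.

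On a small neighborhood, every instrument is weak. This gives the main result. Let $K^\star(z_0)$ be the smallest dimension of a structure that generates the data on some neighborhood of $z_0$.

**Theorem 3.** *Suppose $r(z)=r$ near $z_0$. Then $K^\star(z_0)\in\{r,r+1\}$, and*
$$
K^\star(z_0)=\begin{cases}r&\text{if there is a strict monotone direction at }z_0,\\ r+1&\text{if there is no monotone direction at }z_0.\end{cases}
$$

The remaining case is a borderline one for outcomes with finite support. Suppose that every $r$ of the gradients $\nabla_zf_d(y\mid z_0)$ are linearly independent. A monotone direction is then orthogonal to at most $r-1$ of them, and a small perturbation makes it strict.

If $Y$ takes $L$ values, then $r\le2L-1$, and a strict monotone direction exists when equality holds. Hence $K^\star\le2L-1$. A binary outcome reveals at most three dimensions locally, however many instruments are available.

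The restriction to local variation or weak instruments cannot be dropped.

**Proposition 1.** *For every $K$, there are data with a valid scalar instrument that satisfy Assumption 2 and are not generated on $\mathcal Z$ by any $K$-dimensional structure.*

### 3.3 Identified Set for the Marginal PRTE

Define
$$
\underline\beta=\inf_a\ \partial_a\mathbb E[Y\mid Z=z_0],\qquad\overline\beta=\sup_a\ \partial_a\mathbb E[Y\mid Z=z_0],\tag{3}
$$
subject to $\partial_ap(z_0)=1$ and (1) at $z_0$. These are linear programs in $\ell$ variables. They involve neither the indices nor the distribution of $V$.

For sharpness, we assume that the true structure is smooth and has full support. Let $\varphi_d(y,q)$ be the $\gamma_d$-density of $\{Y\in dy,D=d\}$ that it implies at index $q$.

**Assumption 3.** The data are generated on $\mathcal Z$ by a $K_0$-dimensional structure such that:

(i) $Q$ is bounded and continuously differentiable, and $\varphi_0,\varphi_1$ exist and are smooth on $\mathbb R^{K_0}$;

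(ii) for each compact $\mathcal C\subset\mathbb R^{K_0}$, there is $c>0$ with $\Pi\ge c\,\gamma_0\otimes\gamma_1\otimes\mathrm{Leb}_{\mathcal C}$.

Let $\mathcal B_K$ be the set of values of $\mathrm{MPRTE}(z_0)$ over all regular $K$-dimensional structures of the same family that generate the data on all of $\mathcal Z$.

**Theorem 4.** *Under Assumption 3, if $r(z_0)=K_0$, then*
$$
\operatorname{cl}\mathcal B_K=\begin{cases}\emptyset&\text{if }K<K_0,\\ [\underline\beta,\overline\beta]&\text{if }K=K_0,\\ [y^L-y^U,\ y^U-y^L]&\text{if }K>K_0.\end{cases}
$$

For $K=K_0=1$, the interval is a point, the local instrumental variable estimand. In general, some monotone direction reproduces the policy, and the data cannot tell which one. Neither higher derivatives nor distant instrument values narrow the bounds at $z_0$.

The last case has a practical consequence. An upper bound on $K$ costs nothing for the baseline bounds of Ura and Zhang (2024). For a new policy, a bound that is too large by one makes the data uninformative, because the policy may act on a dimension that the instruments never move.

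### 3.4 Non-Marginal Policies

A *monotone path* is a continuously differentiable curve in $\mathcal Z$ whose velocity satisfies (1). Let $\mathcal R(\Delta)$ be the set of endpoints $z$ of monotone paths from $z_0$ with $p(z)\le p(z_0)+\Delta$. Let $\underline\beta(\Delta)$ and $\overline\beta(\Delta)$ be the infimum and supremum of
$$
\frac{\mathbb E[Y\mid Z=z]-\mathbb E[Y\mid Z=z_0]}{\Delta}\quad\text{over }z\in\mathcal R(\Delta)\text{ with }p(z)=p(z_0)+\Delta.\tag{4}
$$
The weakened data $f^\lambda(\cdot\mid z)=(1-\lambda)f(\cdot\mid z_0)+\lambda f(\cdot\mid z)$ give the same two numbers for the take-up change $\lambda\Delta$.

**Theorem 5.** *Suppose $r(z)=K$ on $\mathcal Z$ and $\mathcal R(\Delta)$ has compact closure in $\mathcal Z$.*

*(i) Every regular $K$-dimensional structure that generates the data satisfies $\underline\beta(\Delta)\le\mathrm{PRTE}(z_0,\Delta)\le\overline\beta(\Delta)$.*

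*(ii) Suppose also that $\mathcal Z=(0,1)^K$, that $f$ is smooth on $[0,1]^K$, and that $e_1$ is a strict monotone direction throughout $[0,1]^K$. Then regular $K$-dimensional structures generate $f^\lambda$ for all small $\lambda$. As $\lambda\downarrow0$, the infimum and supremum of $\mathrm{PRTE}(z_0,\lambda\Delta)$ over these structures converge to $\underline\beta(\Delta)$ and $\overline\beta(\Delta)$.*

## 4 Numerical Illustration

We take the binary outcomes of the two-dimensional design in Ura and Zhang (2024). The vector $V$ is uniform on $[0,1]^2$, and $Y_0$ and $Y_1$ are independent given $V$. Their conditional means are tensor-product Bernstein polynomials of degree two. The coefficients, with rows indexed by $v_1$, are
$$
Y_0:\begin{pmatrix}0.7&0.5&0.5\\0.3&0.2&0.1\\0.1&0&0\end{pmatrix},\qquad Y_1:\begin{pmatrix}0.85&0.65&0.5\\0.5&0.45&0.3\\0.2&0.1&0.1\end{pmatrix}.
$$
We replace their selection equation by $D=1\{V_1\le Z_1,\ V_2\le Z_2\}$, with $\mathcal Z=(1/4,3/4)^2$ and $z_0=(1/2,1/2)$. Assumption 3 holds after applying the normal quantile function to each coordinate of $V$ and $Q$.

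The directions with $\partial_ap(z_0)=1$ are $a=2(1-w,w)$ for $w\in\mathbb R$. Direct integration gives
$$
\partial_a\mathbb P(Y=1,D=1\mid z_0)=\frac{5.5375+0.925w}{12},\qquad-\partial_a\mathbb P(Y=1,D=0\mid z_0)=\frac{3.525+1.15w}{12}.
$$
The rank is two. A direction is monotone if and only if both expressions lie in $[0,1]$, which gives $w\in[-3.065,\,6.986]$. The objective in (3) is their difference.

| Assumed dimension | Sharp bounds on $\mathrm{MPRTE}(z_0)$ |
|---|---|
| $K=1$ | $\emptyset$ |
| $K=2$ | $[0.037,\ 0.225]$ |
| $K\ge3$ | $[-1,\ 1]$ |

The true value is $0.168$. The two-dimensional model identifies its sign without any knowledge of how the instruments enter the hurdles.

## 5 Conclusion

This paper extends index sufficiency, the density inequalities, and local instrumental variables to selection models with multidimensional unobserved heterogeneity and unknown indices. The rank of the instrument response and the existence of a monotone direction determine the smallest local dimension. When the rank equals the assumed dimension, the monotone directions also determine the sharp bounds on marginal policy effects. Inference on these objects and a global characterization for strong instruments remain open.

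# Supplemental Appendix

Appendix A proves the lower bounds on the dimension, Appendix B constructs structures, and Appendix C treats the policy effects. The constants $c,C>0$ may change from line to line.

## A Proofs of Theorem 1 and Proposition 1

Let $\mathcal A$ be either the class of closed halfspaces or the class of lower orthants of $\mathbb R^K$. We use three known results, with constants depending only on $K$. See Matoušek (2002, Sections 6.5, 9.1–9.2, and 11.3).

**(F1) Cutting lemma** (Chazelle and Friedman, 1990). Given $n$ hyperplanes and $\delta\in(1/n,1)$, one can cover $\mathbb R^K$ by $O(\delta^{-K})$ closed, possibly unbounded, simplices. The interior of each meets at most $\delta n$ of the hyperplanes.

**(F2) Second selection lemma** (Alon et al., 1992). Let $K\ge2$. There is $s>0$ with the following property. Given $n$ points in general position in $\mathbb R^{K-1}$ and $\alpha\binom nK$ of the simplices they span, some point is interior to at least $c\alpha^sn^K-Cn^{K-1}$ of these simplices.

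**(F3) Lovász lemma** (Bárány, Füredi, and Lovász, 1990; Welzl, 2001). Take $n$ points in general position in $\mathbb R^K$. A simplex spanned by $K$ of them is a *$j$-facet* if exactly $j$ points lie strictly on one of the sides of its hyperplane. For each $j$, a generic line meets $O(n^{K-1})$ $j$-facets.

**Lemma 1.** *There is $\kappa>0$ such that the following holds. For any $v_1,\dots,v_n\in\mathbb R^K$, any $w\in[1/n,1]$, and any interval $I$ of length $wn$, at most $Cw^\kappa n^K$ distinct sets $\{i:v_i\in A\}$, $A\in\mathcal A$, have cardinality in $I$.*

*Proof.* Each such set is realized by some $A$ with no point on its boundary, so we may perturb the points into general position.

For orthants, the last $K-1$ constraints can be chosen in at most $(n+1)^{K-1}$ distinct ways. Each choice leaves a chain of sets, of which at most $wn+1$ have cardinality in $I$. For halfspaces with $K=1$, there are two chains. The case $n\le K$ is trivial.

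Consider halfspaces with $2\le K<n$. The affine functions that weakly separate a given set from its complement form a nonzero pointed polyhedral cone. An extreme ray gives a hyperplane through $K$ of the points. The set consists of the points strictly on one side, together with some of these $K$ points. The number of sets is therefore at most $2^{K+1}\alpha\binom nK$, where $\alpha\binom nK$ counts the $j$-facets with $j$ within distance $K$ of $I$.

Project these facets generically to $\mathbb R^{K-1}$. By (F2), a generic line over a suitable point meets at least $c\alpha^sn^K-Cn^{K-1}$ of them. By (F3), it meets at most $Cwn^K$. Hence $\alpha\le Cw^{1/s}$. ∎

Let $\nu$ be a probability measure, and suppose $A_1,\dots,A_N\in\mathcal A$, with $N\ge2$, satisfy $\nu(A_i\triangle A_j)\ge\varepsilon$ for $i\ne j$. A sample of $\lceil2\varepsilon^{-1}\log N\rceil$ points from $\nu$ distinguishes all the pairs with positive probability. Lemma 1 with $w=1$ gives
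$$
N\le C(\varepsilon^{-1}\log N)^K.\tag{5}
$$

**Lemma 2.** *Let $\nu$ be a probability measure on $\mathbb R^K$, and let $u:\mathbb R^K\to\mathbb R^r$ be measurable with $|u|\le1$. Suppose the closure of*
$$
\Big\{\Big(\int_Au\,d\nu,\ \nu(A)\Big):A\in\mathcal A\Big\}
$$
*contains the graph of a $C^2$ function $G$ on an open ball $U\subset\mathbb R^r$. Then $r\le K$. If $r=K$, the gradient of $G$ does not vanish on $U$.*

*Proof.* For small $\delta$, choose $N\asymp\delta^{-2r}$ points $x_i\in U$ at mutual distances at least $3\delta^2$. Choose $A_i\in\mathcal A$ with
$$
\Big|\int_{A_i}u\,d\nu-x_i\Big|<\delta^2,\qquad|\nu(A_i)-G(x_i)|<\delta^2.\tag{6}
$$
These inequalities imply $\nu(A_i\triangle A_j)\ge\delta^2$, so (5) gives $r\le K$.

Now suppose $r=K$ and $\nabla G$ has a zero. Shrink $U$ at the outset so that $|\nabla G|\le1/2$ and the second derivatives are bounded. We derive a contradiction in three steps.

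*Step 1: discretization.* In each non-null cell of the partition generated by the $A_i$, choose one point. Give it the mass of the cell and the average of $u$ on the cell. Enlarge the $A_i$ slightly so that no chosen point is on a boundary. Approximate the masses by rationals, split the points into copies of equal mass, and perturb the copies. The strict inequalities (6) survive. We may thus assume that $\nu$ is uniform on an arbitrarily large finite set in general position.

*Step 2: grouping.* We divide the $A_i$ into $O(\delta^{-K})$ groups, so that the members of each group agree outside a set $B$ with $\nu(B)\le\delta$.

For orthants, divide each axis into $O(1/\delta)$ intervals of marginal mass at most $\delta/K$, and group by the box that contains the vertex. For halfspaces, after a slight tilt, each $A_i$ agrees on the support of $\nu$ with a set $A(q)$ of Condition 1 or with its complement. Treat these two kinds separately. Each support point $v$ defines the hyperplane $\{q:v_1+q_{-1}'v_{-1}=q_1\}$. Apply (F1), perturb each $q$ into the interior of a simplex, and group by simplex.

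Enlarging $B$ if necessary, we may also assume $\nu(B)\ge\delta/2$.

*Step 3: counting within a group.* Fix a member $i_0$. By (6), every member $i$ has $|x_i-x_{i_0}|\le3\delta$. Let $\rho$ be the measure on $B$ with $\nu$-density $1-\nabla G(x_{i_0})'u\in[1/2,3/2]$. Then
$$
\rho(A_i)-\rho(A_{i_0})=G(x_i)-G(x_{i_0})-\nabla G(x_{i_0})'(x_i-x_{i_0})+O(\delta^2)=O(\delta^2).
$$
Under $\bar\rho=\rho/\rho(B)$, the probabilities of the members lie in an interval of length $O(\delta)$. Also, $\bar\rho(A_i\triangle A_j)\ge\delta/3$ for distinct members.

Draw $n=\lceil C\delta^{-1}\log(1/\delta)\rceil$ points from $\bar\rho$, with $C$ large. By the union bound and Hoeffding's inequality, two events hold together with positive probability. The sample distinguishes all the members, and every empirical frequency is within $\sqrt\delta$ of its probability. Lemma 1 with $w=O(\sqrt\delta)$ bounds the size of the group by $C\delta^{\kappa/2}n^K$.

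Summing over groups gives $N\le C\delta^{-2K+\kappa/2}\log^K(1/\delta)$. This contradicts $N\asymp\delta^{-2K}$. ∎

**Proof of Theorem 1.** Let $r=r(z_0)\ge1$, since otherwise there is nothing to prove. Regard $\tilde f(z)=(-f_0(\cdot\mid z),f_1(\cdot\mid z))$ as an element of $L^1(\gamma_0)\times L^1(\gamma_1)$. Let $T$ be the $r$-dimensional range of its derivative at $z_0$. For bounded $\psi=(\psi_0,\psi_1)$, put $\bar\psi(V)=\mathbb E[\psi_0(Y_0)+\psi_1(Y_1)\mid V]$. For almost every $z$ near $z_0$,
$$
\ell_\psi(z):=\langle\psi,\tilde f(z)\rangle+\mathbb E[\psi_0(Y_0)]=\mathbb E\big[\bar\psi(V)1\{V\in A(Q(z))\}\big].\tag{7}
$$

Choose bounded $\psi^1,\dots,\psi^r$ that are linearly independent as functionals on $T$. If there is a monotone direction, set $\psi^0=(1,1)$. Otherwise, $T$ does not meet the closed, bounded, convex set $\mathcal P$ of nonnegative elements with total integral one. Since $T$ is finite-dimensional, its distance from $\mathcal P$ is positive. The Hahn–Banach theorem gives a bounded $\psi^0$ that annihilates $T$ and is at least one on $\mathcal P$. Hence we may take $\psi^0\ge1$ pointwise.

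Let $d\nu=\bar\psi^0\,d\mathbb P_V$ and $u_i=\bar\psi^i/\bar\psi^0$. Rescale the test functions so that $\nu$ is a probability measure and $|u|\le1$. On a suitable $r$-dimensional plane through $z_0$, the map $x=(\ell_{\psi^1},\dots,\ell_{\psi^r})$ is a local coordinate system, and $\ell_{\psi^0}=G(x)$ for a $C^2$ function $G$.

By (7) and the continuity of $\ell_\psi$, the graph of $G$ lies in the closed set of Lemma 2. Hence $r\le K$. If there is no monotone direction, then $\nabla G(x(z_0))=0$, and so $r<K$. ∎

**Proof of Proposition 1.** Let $Y_0=Y_1$ be uniform on $L$ points of $[y^L,y^U]$, including the endpoints. Let $D=1\{U\le m_{Y_0}(Z)\}$, where $U$ and $Z$ are uniform on $(0,1)$ and $Y_0,U,Z$ are independent. Here $m:(0,1)\to(0,1)^L$ is a smooth curve through every point of $\{1/4,3/4\}^L$.

By the Gilbert–Varshamov bound, there are $N\ge e^{cL}$ such points that differ pairwise in at least $L/4$ coordinates. The corresponding treated outcome distributions are at $L^1$ distance at least $1/8$. A structure that generates the data therefore has $N$ sets $A(Q(z))$ whose pairwise symmetric differences have probability at least $1/9$. For large $L$, this contradicts (5). ∎

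## B Proofs of Theorems 2 and 3

Let $\mathcal K$ be a compact set of indices. A function $m$ on $\mathcal K$ is a *mixture of mass $M$* if $m(q)-\nu(A(q))$ is constant on $\mathcal K$ for some nonnegative measure $\nu$ of total mass at most $M$. Sums of mixtures are mixtures.

Write $\mathbf y=(y_0,y_1)$. A family $m_{\mathbf y}(q)$ is a *lift* of a pair $g_0(y_0,q),g_1(y_1,q)$ if neither
$$
\int m_{\mathbf y}(q)\,\gamma_0(dy_0)-g_1(y_1,q)\quad\text{nor}\quad\int m_{\mathbf y}(q)\,\gamma_1(dy_1)+g_0(y_0,q)
$$
depends on $q$. All the mixing measures below are given by explicit formulas and are measurable in $\mathbf y$.

**Lemma 3.** *Suppose a bounded pair $(g_0,g_1)$ has a lift consisting of mixtures of mass $M$, and $g_0,g_1\ge M$ at some $q\in\mathcal K$. Then some finite measure on $(y_0,y_1,v)$ implies the densities $g_d(\cdot,q)$ at every $q\in\mathcal K$.*

*Proof.* Let $\nu_{\mathbf y}$ be the mixing measures. The measure $\nu_{\mathbf y}(dv)\gamma_0(dy_0)\gamma_1(dy_1)$ implies densities that are at most $M$ and that differ from $g_d$ by functions not depending on $q$. The shortfalls are therefore nonnegative. Supply the shortfall for $d=1$ with always-takers and that for $d=0$ with never-takers. Such types exist because $\mathcal K$ is compact. ∎

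**Lemma 4.** *(a) Under Condition 1, let $E(q)=\int e^{i\omega'q}\hat E(\omega)\,d\omega$ be real, smooth, and compactly supported, and put $\|E\|=\int|\omega||\hat E(\omega)|\,d\omega$. If $\mu>\|E\|$, then $\mu q_1+E(q)$ is a mixture of mass $8R\mu$ on $\{|q|\le R\}$. Moreover,*
$$
\|E\|\le C\max_{|\beta|\le K+2}\int|\partial^\beta E|\,dq.\tag{8}
$$

*(b) Under Condition 2, write $\partial_S=\prod_{k\in S}\partial_k$. If $m$ is smooth on a cube and $\partial_Sm\ge0$ for all nonempty $S\subseteq\{1,\dots,K\}$, then $m$ is a mixture of mass $2\sup|m|$.*

*Proof.* (a) If $\omega_1>0$, then $1\{x\le\omega'q\}$ is the choice of the type $v=(x,-\omega_{-1})/\omega_1$. Hence, for a nondecreasing $C^1$ function $k$, the function $k(\omega'q)$ is a mixture of mass $2R|\omega|\sup k'$.

Write $E(q)=\int_{\omega_1>0}\cos(\omega'q+b(\omega))w(\omega)\,d\omega$, where $w=2|\hat E|$. Then
$$
\mu q_1+E(q)=\int_{\omega_1>0}\big[\omega'q+\cos(\omega'q+b(\omega))\big]w(\omega)\,d\omega+\bar\omega'q,\qquad\bar\omega=\mu e_1-\int_{\omega_1>0}\omega\,w(\omega)\,d\omega.
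$$
The bracket is nondecreasing in $\omega'q$, with slope at most two. Also, $\bar\omega_1>0$ and $|\bar\omega|\le2\mu$. Each of the two terms is thus a mixture of mass $4R\mu$. Inequality (8) follows by integration by parts.

(b) Let $b$ be the lower corner of the cube. The claim follows from
$$
m(q)=m(b)+\sum_{S\ne\emptyset}\int_{b_S\le v_S\le q_S}\partial_Sm(v_S,b_{-S})\,dv_S.\qquad∎
$$

The next lemma is the main construction. One change of coordinates turns a whole family of functions, increasing in $t$, into mixtures.

**Lemma 5.** *Let $\mathcal M$ be a family of functions on $[0,1]^K$ that is bounded in every $C^k$ norm, with $\partial_tm\ge c>0$ for all $m\in\mathcal M$. There are a map $\Theta$ of the form (2) and $M<\infty$ such that $m\circ\Theta^{-1}$ is a mixture of mass $M$ on $\Theta([0,1]^K)$ for every $m\in\mathcal M$.*

*Proof.* Put $n=K-1$. All estimates are uniform over $\mathcal M$.

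*Step 1: extension and reparametrization.* Extend $m$ to $\mathbb R^K$ by a linear operator that is bounded in every $C^k$ norm (Stein, 1970, Chapter VI). For small $b>0$, we have $\partial_tm\ge c/2$ on $[-b,1+b]^K$. Compose the argument $s$ with a smooth map from $\mathbb R^n$ to $[-b,1+b]^n$ that has bounded derivatives and fixes $[0,1]^n$ pointwise. Add a constant so that $m\ge1$.

Now replace $m$ by $\chi m+(1-\chi)e^t$, where $\chi(t)$ is smooth, nondecreasing, zero for $t\le-b/2$, and one for $t\ge0$. Since $\chi'(m-e^t)\ge0$, on $(-\infty,1+b]\times\mathbb R^n$ we have
$$
\partial_tm\ge ce^t,\qquad|\partial^\beta m|\le C_\beta e^t,\qquad m=e^t\ \text{ for }t\le-b/2.
$$

Let $\tau(t)=-e^{-t/\eta}$, $\tau_0=\tau(-b/2)$, and $\tau_1=\tau(1+b)$. Define $F(\tau(t),s)=m(t,s)$. Since $\partial_\tau=(\eta/|\tau|)\partial_t$,
$$
g:=\partial_\tau^KF=|\tau|^{-K}\prod_{j=0}^{K-1}(\eta\partial_t+j)\,m=\eta|\tau|^{-K}\big[(K-1)!\,\partial_tm+O(\eta)e^t\big].
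$$
Fix $\eta>0$ so small that $g\ge c|\tau|^{-K-\eta}$. Note that $F=|\tau|^{-\eta}$ for $\tau\le\tau_0$.

Write $O_*(x)$ for a smooth function on $(-\infty,\tau_1]\times\mathbb R^n$ that vanishes for $\tau\le\tau_0$ and is $O(x)$ together with each of its derivatives. Every $s$-derivative of $F$ is $O_*(1)$. Also, $g+O_*(\delta)>0$ for small $\delta$.

*Step 2: Condition 2.* This step also covers $K=1$. Let $H(q)=F(\sum_kq_k,\delta q_{-1})$ on $\{\sum_kq_k\le\tau_1\}$. For small $\delta$,
$$
\partial_1\cdots\partial_KH=g+O_*(\delta)>0.
$$
The function $H$ and its derivatives tend to zero as any coordinate tends to $-\infty$. Hence $H(q)=\int_{v\le q}\partial_1\cdots\partial_KH(v)\,dv$.

Take $\theta(t,s)=\tau(t)-\sum_ks_k/\delta$, so that $H\circ\Theta=m$. Restrict the density $\partial_1\cdots\partial_KH$ to the union of the orthants $A(\Theta(\xi))$, $\xi\in[0,1]^K$. Since $\tau(1)<\tau_1$, this union is covered by finitely many orthants with vertices in the domain of $H$. The mass is therefore bounded.

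*Step 3: Condition 1, with $K\ge2$.* Use the coordinates
$$
\tau=q_1+|q_{-1}|^2/2,\qquad s=\delta q_{-1},
$$
so that $\theta(t,s)=\tau(t)-|s|^2/(2\delta^2)$. The type $v=(a+|x|^2/2,\,-x)$ is treated if and only if $a+|x-q_{-1}|^2/2\le\tau$. If the types $(a,x)$ have density $u(a,\delta x)$, the treated mass is
$$
Tu(\tau,s)=\iint1\{a+|x|^2/2\le\tau\}\,u(a,s+\delta x)\,da\,dx.
$$
We invert $T$ approximately and then remove the error by Lemma 4(a).

Let $I^\beta u(\tau)=\Gamma(\beta)^{-1}\int_{-\infty}^\tau(\tau-a)^{\beta-1}u(a)\,da$, so that $I^\beta I^{\beta'}=I^{\beta+\beta'}$. Let $\mathsf L$ be the Laplacian in $s$, and put $\alpha=1+n/2<K$ and $J=K+3$.

Suppose $u$ is a bounded multiple of $|\tau|^{-\alpha-\eta}$ plus $O_*(1)$. Expand $u$ in $\delta x$ and integrate over the ball $|x|^2\le2(\tau-a)$. Odd terms vanish. By rotation invariance, the term of order $2j$ is a constant times $\delta^{2j}(\tau-a)^{n/2+j}\mathsf L^ju$. The remainder involves only $s$-derivatives of $u$, and $T$ commutes with differentiation. Hence
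$$
Tu=\sum_{j<J}c_j\delta^{2j}I^{\alpha+j}\mathsf L^ju+O_*(\delta^{2J}),\qquad c_0>0.\tag{9}
$$

Let $\Omega=[\tau(0),\tau(1)]\times[0,1]^n$. Fix a smooth function $\zeta$ that is compactly supported in $(\tau_0,\tau_1)\times\mathbb R^n$ and equals one on $\Omega$. Since $q_1=\tau-|s|^2/(2\delta^2)$,
$$
F^\delta:=F-\delta^3\zeta q_1=F+O_*(\delta).
$$
Put $g^\delta=\partial_\tau^KF^\delta$, so that $F^\delta=I^Kg^\delta$. Let $\sum_jc_j'x^j$ be the reciprocal of $\sum_{j<J}c_jx^j$ as a power series, and set
$$
u=I^{K-\alpha}\sum_{j<J}c_j'\delta^{2j}I^j\mathsf L^jg^\delta.
$$
The sum is $g/c_0+O_*(\delta)$. Thus $u$ is positive for small $\delta$ and has the form required for (9). That equation gives $Tu=F^\delta+O_*(\delta^{2J})$.

Regard $E=\zeta(F^\delta-Tu)$ as a function of $q$. Its support has volume $O(\delta^{-n})$, and each $q$-derivative costs at most a factor $O(1/\delta)$. By (8),
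$$
\|E\|=O(\delta^{2J-(K+2)-n})=O(\delta^5).
$$
Fix $\delta$ so small that $u>0$ and $\|E\|<\delta^3$. On $\Omega$ we have $F=Tu+(\delta^3q_1+E)$, and the second term is a mixture of bounded mass by Lemma 4(a).

For the first term, keep only the types that are treated somewhere on $\Omega$. They satisfy $a\le\tau(1)<0$ and $|x|\le C+\sqrt{2|a|}$. Their mass is at most
$$
C\int_{-\infty}^{\tau(1)}|a|^{-\alpha-\eta}(1+|a|)^{n/2}\,da,
$$
which is finite because $\alpha-n/2=1$. ∎

**Proof of Theorem 2.** Let $\pi(\xi)=\int h_1\,d\gamma_1=-\int h_0\,d\gamma_0$, and define
$$
m_{\mathbf y}(t,s)=h_1(y_1,0,s)-h_0(y_0,0,s)-\pi(0,s)+\int_0^t\frac{\partial_th_1(y_1,t',s)\,\big(-\partial_th_0(y_0,t',s)\big)}{\partial_t\pi(t',s)}\,dt'.
$$
Then $\int m_{\mathbf y}\,d\gamma_0=h_1$ and $\int m_{\mathbf y}\,d\gamma_1=-h_0$. The family $\{m_{\mathbf y}\}$ satisfies the hypotheses of Lemma 5. Hence $\lambda m_{\mathbf y}\circ\Theta^{-1}$ is a lift of $\bar f+\lambda h\circ\Theta^{-1}$ consisting of mixtures of mass $\lambda M$. Lemma 3 applies once $\lambda(M+\sup|h|)\le c$. The resulting measure has total mass one. ∎

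**Proof of Theorem 3.** The lower bounds follow from Theorem 1.

For the upper bounds, choose $r$ bounded linear functionals of $f(\cdot\mid z)$, collected in $x(z)$, whose derivative at $z_0$ has rank $r$. Normalize $x(z_0)=0$. Near $z_0$, the kernel of the derivative of $f$ is contained in that of $x$. Both have codimension $r$, so they coincide. Hence $f(y\mid z)=f^\circ(y,x(z))$ near $z_0$ for a smooth $f^\circ$.

Let $\xi^\circ$ be the center of $[0,1]^r$, and put
$$
\bar f=f^\circ(\cdot,0),\qquad h^\lambda(y,\xi)=\frac{f^\circ(y,\lambda(\xi-\xi^\circ))-f^\circ(y,0)}{\lambda}.
$$
The function $h^\lambda$ and each of its derivatives are bounded uniformly over small $\lambda$.

If there is a strict monotone direction, a linear change of $x$ makes it the first coordinate direction. Theorem 2 then applies to $h^\lambda$ with $K=r$, and $\lambda_0$ does not depend on $\lambda$. For small $\lambda\le\lambda_0$, the index $Q(z)=\Theta(\xi^\circ+x(z)/\lambda)$ generates the data near $z_0$.

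In every case, Theorem 2 applies with $K=r+1$ to
$$
h_d(y,t,s)=h^\lambda_d(y,s)+(2d-1)(t-1/2).
$$
The index $Q(z)=\Theta(1/2,\ \xi^\circ+x(z)/\lambda)$ then generates the data near $z_0$. ∎

## C Proofs of Theorems 4 and 5

**Proof of Theorem 4.** The case $K<K_0$ follows from Theorem 1.

For the other cases, start from the structure in Assumption 3. After an affine change of $V$, we may assume $Q(z_0)=0$. Let $\mathcal K$ be a closed cube whose interior contains the closure of $Q(\mathcal Z)$. Let $\nu_A$ and $\nu_N$ be uniform distributions on balls of types that are, respectively, always and never treated on $\mathcal K$.

*Step 1: validity for $K=K_0$.* Take any regular $K_0$-dimensional structure that generates the data. By the chain rule and $r(z_0)=K_0$, the Jacobian of its index at $z_0$ is onto. Some direction $a$ is therefore mapped to $e_1$. Since $A(q)$ increases with $q_1$, the direction $a$ is monotone, and
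$$
\mathrm{MPRTE}(z_0)=\frac{\partial_a\mathbb E[Y\mid Z=z_0]}{\partial_ap(z_0)}\in[\underline\beta,\overline\beta].
$$

*Step 2: reduction of sharpness for $K=K_0$.* Let $P(q)=\int\varphi_1\,d\gamma_1$. The Jacobian of the true $Q$ maps the monotone directions of $f$ at $z_0$ onto those of $\varphi$ at $0$. By Assumption 3(ii), $e_1$ is a strict monotone direction of $\varphi$, uniformly on $\mathcal K$. The strict directions are thus dense among the monotone ones. Fix a strict direction $X$ at $0$.

Let $\nu_*$ be Lebesgue measure on a large box, and let $G(q)=\nu_*(A(q))$. Under Condition 1, take the box $[-R,R]\times[-1,1]^{K-1}$, so that $G=\text{const}+2^{K-1}q_1$ on $\mathcal K$. Under Condition 2, take a box such that $\partial_SG\ge1$ on $\mathcal K$ for all nonempty $S$, and write $\|E\|=\max_S\sup_{\mathcal K}|\partial_SE|$, with $S=\emptyset$ allowed. In both cases, Lemma 4 shows that
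$$
\|E\|<\mu\quad\Longrightarrow\quad\mu G+E\text{ is a mixture of mass }O(\mu)\text{ on }\mathcal K.\tag{10}
$$

Steps 3 and 4 construct diffeomorphisms $\Xi_\varepsilon$ of $\mathbb R^K$ with three properties as $\varepsilon\downarrow0$:

(a) $\Xi_\varepsilon(0)=0$ and $\sup_q|\Xi_\varepsilon(q)-q|=O(\varepsilon)$;

(b) the direction of $\partial_1\Xi_\varepsilon(0)$ converges to that of $X$;

(c) on $\mathcal K$, the pair $\varphi\circ\Xi_\varepsilon-\varphi$ has a lift $m_{\mathbf y}+E_{\mathbf y}$, where the $m_{\mathbf y}$ are mixtures of mass $O(\varepsilon)$ and $\sup_{\mathbf y}\|E_{\mathbf y}\|\to0$.

These properties suffice. Choose $\mu\to0$ with $\mu>\sup_{\mathbf y}\|E_{\mathbf y}\|$. By Assumption 3(ii), for a fixed small $c$ we can remove
$$
\gamma_0\otimes\gamma_1\otimes(\mu\nu_*+c\nu_A+c\nu_N)
$$
from $\Pi$. Let $g$ be the densities of the removed part plus $\varphi\circ\Xi_\varepsilon-\varphi$. Then $g\ge c$ at $q=0$. Moreover, $\mu G+E_{\mathbf y}+m_{\mathbf y}$ is a lift of $g$, and by (10) it consists of mixtures of mass $o(1)$.

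Replace the removed part by the measure from Lemma 3. The new law implies the densities $\varphi\circ\Xi_\varepsilon$ on $\mathcal K$. With the index $\Xi_\varepsilon^{-1}\circ Q$, it is a regular structure that generates the data exactly on all of $\mathcal Z$. By (b), its MPRTE converges to the value of (3) associated with $X$. These values are dense in $[\underline\beta,\overline\beta]$.

In the next two steps, $\sigma=\varepsilon^{3/2}$, and we use two formulas for lifts. For a monotone direction $X$ of $\varphi$ at $q$, put
$$
w_{\mathbf y}(q,X)=\frac{\partial_X\varphi_1(y_1,q)\,\big(-\partial_X\varphi_0(y_0,q)\big)}{\partial_XP(q)}\ge0.
$$
Its integrals against $\gamma_0$ and $\gamma_1$ are $\partial_X\varphi_1$ and $-\partial_X\varphi_0$. A pair $(E_0,E_1)$ with $\int E_0\,d\gamma_0+\int E_1\,d\gamma_1=0$ has the lift $E_1-E_0-\int E_1\,d\gamma_1$. Its norm is at most $3\sup_{d,y}\|E_d(y,\cdot)\|$.

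*Step 3: Condition 1.* The open set $\{\omega:\omega_1>0,\ \omega'X>0\}$ contains $\nabla P(0)$. Let $\omega$ have a smooth density compactly supported in this set. Let $b$ be an independent scalar with a smooth compactly supported density that is positive at zero. Define
$$
h(q)=\varepsilon\big[\mathbb P(\omega'q\ge\sigma b)-\mathbb P(0\ge b)\big],\qquad\Xi_\varepsilon(q)=q+h(q)X.
$$
The Jacobian determinant is $1+X'\nabla h\ge1$, and the map is proper, so it is a diffeomorphism. Property (a) is immediate. Property (b) holds because $\partial_1h(0)\asymp\varepsilon/\sigma\to\infty$.

The probability $\mathbb P(\omega'q\ge\sigma b)$ is smooth and homogeneous of degree zero in $(\sigma,q)\ne0$. Hence $|\partial^\beta h|\le C_\beta\varepsilon(\sigma+|q|)^{-|\beta|}$. Taylor's theorem gives
$$
\varphi_d(y,\Xi_\varepsilon(q))-\varphi_d(y,q)=h\,\partial_X\varphi_d(y,0)+E_d,\qquad E_d=h\,\big[q'\Psi_1(y,q,h)+h\Psi_2(y,q,h)\big],
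$$
for smooth $\Psi_1,\Psi_2$ that do not depend on $\varepsilon$. The first term has the lift $h(q)w_{\mathbf y}(0,X)$, a mixture of mass $O(\varepsilon)$.

Multiply $E_d$ by a fixed cutoff that equals one on $\mathcal K$. Since $\varepsilon^2=\varepsilon^{1/2}\sigma$,
$$
|\partial^\beta E_d|\le C_\beta\,\varepsilon^{1/2}(\sigma+|q|)^{1-|\beta|}.
$$
Use a dyadic partition of unity in $\sigma+|q|$. It splits $E_d$ into $O(\log(1/\sigma))$ pieces of the form $\varrho\tilde E(q/\varrho)$, where $\tilde E$ is supported in a fixed ball and has derivatives of size $O(\varepsilon^{1/2})$. The norm $\|\cdot\|$ is invariant under this rescaling. By (8), $\|E_d\|=O(\varepsilon^{1/2}\log(1/\varepsilon))$, which proves (c).

*Step 4: Condition 2.* Since $\nabla P\ge0$ and $\partial_XP(0)>0$, some coordinate of $X$ is positive. Relabeling the hurdles does not change the data, so we may assume $X_1>0$.

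Write $u=q_{-1}$ and $X(u)=\chi(u)X+(1-\chi(u))e_1$, where $\chi$ is a smooth cutoff with values in $[0,1]$ and $\chi(0)=1$. If the support of $\chi$ is small, $X(u)$ is uniformly strict at the points $(0,u)\in\mathcal K$. Then $w_{\mathbf y}(u):=w_{\mathbf y}((0,u),X(u))$ is smooth and bounded away from zero there.

Fix $\Lambda$ so large that $R(u)=\exp(\Lambda\sum_ku_k)$ satisfies $\partial_S(Rw_{\mathbf y})>0$ on $\mathcal K$ for every $S\subseteq\{2,\dots,K\}$. Outside a neighborhood of the projection of $\mathcal K$, modify $R$ so that it is bounded, bounded away from zero, and has bounded derivatives. Define
$$
h(q_1)=\varepsilon\tanh(q_1/\sigma),\qquad\Xi_\varepsilon(q)=q+h(q_1)R(u)X(u).
$$
The Jacobian determinant is $1+O(\varepsilon)+h'(q_1)[R(u)X_1(u)+O(\varepsilon)]$, which is positive for small $\varepsilon$. The map is proper, so it is a diffeomorphism. Properties (a) and (b) hold as before.

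Taylor's theorem now gives
$$
\varphi_d\circ\Xi_\varepsilon-\varphi_d=hR\,\partial_{X(u)}\varphi_d(y,(0,u))+E_d,\qquad E_d=h\,[q_1\Psi_1+h\Psi_2].
$$
The first term has the lift $(h+\varepsilon)Rw_{\mathbf y}-\varepsilon Rw_{\mathbf y}$. By Lemma 4(b), this is a mixture of mass $O(\varepsilon)$ plus a function of norm $O(\varepsilon)$.

Each $\partial_S$ differentiates at most once in $q_1$. We have $|h|\le\varepsilon$, $|h'|\le\varepsilon/\sigma$, and $|q_1h'|\le\varepsilon$. Hence $\|E_d\|=O(\varepsilon+\varepsilon^2/\sigma)=O(\varepsilon^{1/2})$, which proves (c).

*Step 5: $K>K_0$.* Embed the true structure in dimension $K_0+1$ with a first index that is identically zero. Under Condition 1, use the type $(V,-1)$ and the index $(0,Q_2,\dots,Q_{K_0},Q_1)$. Under Condition 2, use $(-1,V)$ and $(0,Q)$. Append further coordinates as in Section 2 to reach dimension $K$.

Let $\rho_0,\rho_1$ be bounded probability densities with respect to $\gamma_0,\gamma_1$. For small $c$, remove a mass $c$ of always-takers and a mass $c$ of never-takers, each with outcome law $\rho_0\gamma_0\otimes\rho_1\gamma_1$. Add a group of mass $2c$ with the same outcome law and an independent $V_1$ that is uniform on $[-\varepsilon,\varepsilon]$. Its other coordinates are zero under Condition 1 and very negative under Condition 2.

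Half of the new group is treated at every $z$, so the data are unchanged. The structure is regular. As $\varepsilon\downarrow0$, the new group dominates the response to $q_1$, and the MPRTE converges to $\int y\rho_1\,d\gamma_1-\int y\rho_0\,d\gamma_0$. These values are dense in $[y^L-y^U,y^U-y^L]$, and this interval contains $\mathcal B_K$. ∎

**Proof of Theorem 5.** (i) The Jacobian $J_Q$ of the index is onto throughout $\mathcal Z$. By Peano's theorem, the equation
$$
\dot z=J_Q'(J_QJ_Q')^{-1}e_1,\qquad z(0)=z_0,
$$
has a maximal forward solution. It satisfies $Q(z(b))=Q(z_0)+be_1$, so it is a monotone path.

Suppose its take-up never reached $p(z_0)+\Delta$. It would then remain in a compact subset of $\mathcal Z$ and exist for all $b>0$. This is impossible, because $Q$ is bounded on compact sets. At the point where take-up reaches this level, the ratio (4) equals the PRTE.

(ii) The ray from $z_0$ in the direction $e_1$ is a monotone path, so the set in (4) is nonempty. Fix any monotone path $z(b)$, $b\in[0,1]$, that ends at the level $p(z_0)+\Delta$. Consider
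$$
z(b)+\varepsilon(e^{\Lambda b}-1)e_1.
$$
Along this path, the derivatives of $f_1$ and $-f_0$ are at least $\varepsilon e^{\Lambda b}(c\Lambda-C)$, which is positive for large $\Lambda$. For small $\varepsilon$, the path stays in $\mathcal Z$ and ends above the level $p(z_0)+\Delta$. A $C^1$ approximation gives a smooth path from $z_0$ with the same properties. It is an embedded arc, since $p$ strictly increases along it.

Extend its velocity to a smooth vector field $X$ on $[0,1]^K$ that equals $e_1$ outside a small neighborhood of the arc. Using convex combinations, we keep $X$ strictly monotone everywhere. Take-up increases along $X$ at a rate bounded below, and $X=e_1$ near the boundary. Every trajectory therefore runs from the face $z_1=0$ to the face $z_1=1$, and its crossing time is smooth in the starting point. Rescaling time gives a diffeomorphism $\Phi(t,s)$ of the cube whose $t$-lines are these trajectories.

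Apply Theorem 2 with $\bar f=f(\cdot\mid z_0)$ and $h=f(\cdot\mid\Phi(\xi))-\bar f$. For all small $\lambda$, we obtain a regular structure with index $\Theta\circ\Phi^{-1}$ that generates $f^\lambda$. By (2), raising $q_1$ moves along the arc. Hence $\mathrm{PRTE}(z_0,\lambda\Delta)$ equals the ratio (4) at the point of the arc with take-up $p(z_0)+\Delta$.

Along a monotone path, the mean outcome changes by at most $y^U-y^L$ times the change in take-up. As the perturbation vanishes, this ratio therefore converges to the ratio at the end of the original path. That path was arbitrary. Together with part (i) applied to $f^\lambda$, this proves the claim. ∎
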